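# RANDOM PERTURBATION OF COST AND RIGHT-HAND SIDE DOES NOT MAKE CONCAVE QUADRATIC PROGRAMS POLYNOMIALLY WELL-POSED

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate in strongly generalized Levitin–Polyak well-posedness for concave minimization over a polytope. Gaussian noise is added to the linear cost and to every right-hand side; the constraint matrix and the Hessian are not perturbed. Let $N$ bound the dimensions and the size of the data, and let the noise level be $1/N$. For all large $N$ we construct concave quadratic programs whose modulus of well-posedness is, with high probability, at least $N^{c\log N/\log\log N}$. The polynomial conditioning that such noise gives to linear programs therefore fails for nonconvex quadratic programs. The exponent is optimal up to the factor $\log\log N$: for every Lipschitz concave objective, the perturbed problem is with high probability infeasible or has modulus at most $N^{C\log N}$. Finally, on the programs constructed, the nonsmooth penalty function is exact with a polynomial parameter, while the quadratic augmented Lagrangian needs a superpolynomial one.

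**Key words.** concave quadratic programming, generalized Levitin–Polyak well-posedness, smoothed analysis, exact penalty, augmented Lagrangian

## 1. Introduction.

Well-posedness in the sense of Tykhonov [22] requires minimizing sequences to converge. Levitin and Polyak [13] allowed these sequences to be slightly infeasible. Konsulova and Revalski [12], for convex programs, and Huang and Yang [9], in general, measured infeasibility by the constraint residual, which is what penalty methods control. The resulting *strongly generalized* Levitin–Polyak (LP) well-posedness is characterized in [9, Theorem 2.3], following [8], by the shrinking of the sets $\Omega(\epsilon)$ of approximate solutions. It yields convergence of penalty and augmented Lagrangian methods [9, section 4].

Well-posedness and nondegeneracy are typical in many classes of problems (see, e.g., [6, 11, 20]). These results are qualitative, whereas an algorithm depends on how fast $\Omega(\epsilon)$ shrinks. Smoothed analysis shows that a small random perturbation makes the relevant condition measures polynomial for linear programs [7, 19], and also for binary and bounded integer programs [2, 18]. For recent smoothed results in continuous optimization, see [5, 21]. We ask whether polynomial conditioning extends to continuous nonconvex programs, and we show that it fails already for concave quadratic ones.

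Write $\mathbf 1=(1,\dots,1)$ and $K=R^m_-$. Norms are Euclidean unless indicated, and logarithms have base 2.

**Definition 1.1.** *The data $(f,A,b^\circ)$, with $A\in R^{m\times n}$, have size $N$ if $n,m\le N$, the rows of $A$ have norm at most $1$, the set $X_1=\{x:Ax\le b^\circ+\mathbf 1\}$ is a nonempty polytope of diameter at most $N$, and $f$ is concave and $1$-Lipschitz on $X_1$. They are called quadratic if $f$ is also quadratic with $\|\nabla^2f\|\le1$.*

Consider the perturbed problem

$$\text{(P)}\qquad \min\ f_a(x)=f(x)-\langle a,x\rangle\quad\text{s.t. } x\in X_1,\quad g(x)=Ax-b\in K,$$

where the entries of $a$ and $b-b^\circ$ are independent centered Gaussians with standard deviation $1/N$. Denote its optimal value by $\bar v=v(a,b)$, and let

$$\Omega(\epsilon)=\{x\in X_1: f_a(x)\le\bar v+\epsilon,\ d_K(g(x))\le\epsilon\}.$$

**Definition 1.2.** *The modulus of LP well-posedness of a feasible problem* (P) *is $\kappa=\sup_{\epsilon>0}\operatorname{diam}\Omega(\epsilon)/\epsilon$.*

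If $\kappa<\infty$, the solution is unique, and $\kappa$ converts errors in value and residual into errors in $x$.

*Example 1.1.* Minimize $-x_2$ on $[-1,1]^2$ subject to $x_2\pm\gamma x_1\le0$, with $\gamma>0$ tiny. Then $\kappa\ge2/\gamma$. Once the right-hand sides receive noise much larger than $\gamma$, one of the two rows is usually redundant, and this source of ill-conditioning disappears.

One might expect noise of size $1/N$ to erase every structure on superpolynomially small scales in the same way. Our main result, Theorem 3.1, shows otherwise: for large $N$ there are quadratic data of size $N$ with

$$\kappa\ge N^{c\log N/\log\log N}$$

with probability at least $1-1/N$. Conversely, Theorem 4.1 shows that for all data of size $N$, with the same probability, (P) is infeasible or $\kappa\le N^{C\log N}$, and that $N^C$ suffices for linear $f$. So the lower bound is due to the nonconvex objective, not to the constraint matrix alone.

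*Remark 1.1.* (i) Perturbing only the cost and the right-hand side is the model of [6, 20], and it is close to what simplex codes do [1]. The papers [7, 19] perturb the matrix too. We prove no lower bound for that model. Our bounds are asymptotic, with large constants, and a factor $\log\log N$ remains between the two exponents.

(ii) We know of no earlier superpolynomial lower bound for the conditioning of the optimal vertex of a perturbed quadratic program. Rademacher and Shu [16] show that global condition measures of random polytopes need not be polynomially bounded. Those measures involve all faces, whereas $\kappa$ concerns the solution.

(iii) Several ingredients are borrowed. Lemma 2.2 is an isolation argument as in [2, 14]. Nested polygons appear in [3], and in [10] they give polynomial lower bounds under noise. Keeping a recursion reliable by redundancy goes back to von Neumann [15]. Lemma 4.1 quantifies Clarke's almost everywhere calmness [4]. The linear case of Theorem 4.1 is included for comparison, with no claim of novelty.

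Section 2 develops the components of the construction, and section 3 assembles them. Section 4 proves the upper bounds. Section 5 treats penalty and augmented Lagrangian methods.

## 2. Devices, combs, and tuners.

The idea is that an optimization problem can reduce its own noise. A knapsack with items of all dyadic sizes leaves a residual no larger than its smallest item. We use such residuals as the sizes of simplices. The simplices produce accurate polygons with very short sides, and the polygons produce smaller items. Each round gains a polynomial factor in scale and costs only a polylogarithmic factor in size.

In sections 2 and 3, $Q$ is a large power of 2, and

$$L=(\log Q)^2,\quad \tau=\frac1{20(L+1)},\quad \eta=Q^{-120},\quad T=1000,\quad R=Q^5,\quad \sigma_0=Q^{-400},$$

$$J=\lceil C_1\tau^{-1}\log Q\rceil,\qquad M=\lceil C_1(JL/\tau)^2\log Q\rceil,$$

where $C_1$ is a large absolute constant. The symbol $\Pi$ denotes any quantity bounded by a fixed power of $\log Q$. Constants in $O(\cdot)$ are absolute. A *scale* is one of the numbers $\ell_i=2^{-i/2}$, $0\le i\le L$.

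A *device* is a minimization problem together with a linear form in its variables, called its *port*. Its objective is a sum of linear terms and terms $-x_k^2/2$. Its constraints are homogeneous linear equations and bounds on single variables. The equations will later be eliminated by restricting to the subspace they define. Some of the data are independent random *design variables*, which will be fixed at the end.

Every linear coefficient and every bound receives independent centered Gaussian noise, with fixed standard deviations $\sigma_1,\sigma_2\le\sigma_0/Q$, respectively. The noise is *small* if all its entries are at most $\sigma_0$ in modulus. For $Q^{O(1)}$ variables this fails with probability at most $e^{-Q}$. Different copies of a device have disjoint variables and are independent. The *response* $W(u)$ of a device is its optimal value when the port is required to equal $u$.

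Write $W\sim_FW'$ if $\inf(W+\Psi)=\inf(W'+\Psi)$ for every $F$-Lipschitz function $\Psi$ on $R^1$. Then $W'$ may replace $W$ whenever the rest of a problem depends on the port through an $F$-Lipschitz function. In particular, $\sim_F$ passes to infimal convolutions, and $W+D\sim_{F-F'}W'+D$ if $D$ is $F'$-Lipschitz. Taking $\Psi=F|\cdot-u|$ shows that equivalent lower semicontinuous functions have the same minimizers.

**Definition 2.1.** *An $\ell$-polygon is a convex piecewise linear function $G$ on $R^1$ with nodes $(t_i)_{i\in Z}$ satisfying the following conditions. Each cell $[t_i,t_{i+1}]$ has length between $(1-\tau)\ell$ and $(1+\tau)\ell$ and carries at most $M$ linear pieces. For some constant $F_0$, the slopes on the $i$th cell are within $\eta\ell$ of $F_0+iT\ell$. An $\ell$-comb is a function $C(u)=G(u)-u^2/2$, with $G$ an $\ell$-polygon.*

Translates of combs, and sums of combs and affine functions, are combs. Let $\hat C$ interpolate $C$ linearly between the nodes. Two facts follow directly from the definition.

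(F1) The slope of $\hat C$ increases from one cell to the next by an amount between $(T-2)\ell$ and $(T-\frac12)\ell$. On each cell the slopes of $C$ are within $\ell$ of that of $\hat C$.

(F2) If $u$ has distances $\alpha,\alpha'$ from the ends of its cell, then
$$0.45\,\ell\,\frac{\alpha\alpha'}{\alpha+\alpha'}\le C(u)-\hat C(u)\le\frac{\ell^2}5 .$$
Hence, if $\Psi$ is a linear function plus an $(\ell/5)$-Lipschitz function, every minimizer of $C+\Psi$ is a node.

**Definition 2.2.** *A device with response $W$ is free at scale $\ell$ if $W\sim_{R\ell}C$ for an $\ell$-comb $C$. It is locked if $W\sim_{R\ell}C$ for a function $C$ that is finite at exactly one point. In either case it is called regular, and $C$ is its model.*

The following assumption will be the induction hypothesis of section 3.

**Assumption 2.1.** *For each scale $\ell_i$ used below, a device $\mathcal D(\ell_i)$ is given. Its port is bounded by $Q^6$ in modulus when the noise is small. At scale $\ell_i$ it is free with probability at least $1/10$ and regular with probability at least $1-\delta$, where $\delta\le Q^{-1/3}$.*

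Put $\omega_i=\ell_i^2/8$. A *tuner* of resolution $\omega=\omega_j\le Q^{-8}$ has the following parts, and its port $z$ is the sum of their contributions.

- Level 0 consists of $Q^7$ variables $x\in[-\frac12,\frac12]$. Each has cost $-x^2/2-\theta x$, with $\theta$ uniform on $[-\tau/10,\tau/10]$, and contributes $x/8$.
- Level $i$, for $1\le i\le j$, consists of $J$ copies of $\mathcal D(\ell_i)$. A copy with port $u$ has the additional cost $-\theta u$, with $\theta$ uniform on $[0,T\ell_i]$, and contributes $\ell_iu/8$.
- Two elastic variables $y^+\ge\beta$ and $y^-\ge0$, with $\beta$ uniform on $[0,1]$, have cost $y^++y^-$ and contribute $y^+-y^-$.

The independent numbers $\theta$ are the *tilts* of the tuner. Call the tuner *admissible* if the noise is small and all copies are regular. Up to a translation and a constant, the elastic variables then have response $\varphi(t)=k_+t_++k_-t_-$, with $|k_\pm-1|\le\sigma_0$. So every copy may be replaced by its model. By (F2), optimal configurations use only nodes, and only endpoints at level 0.

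A *state* $s$ is a choice of these nodes and endpoints. Let $c(s)$ be its cost and $z(s)$ its contribution, with the elastic variables at their bounds. The response of the tuner is

$$\Lambda(z)=\min_s\{c(s)+\varphi(z-z(s))\}.\tag{1}$$

Call $s$ *efficient* if it attains this minimum for some $z$. Then

$$c(s')\ge c(s)-(1+\sigma_0)|z(s')-z(s)|\quad\forall s'.\tag{2}$$

Moving an element of level $i$ forward by one cell raises $z(s)$ by an amount between $(1-\tau)\omega_i$ and $(1+\tau)\omega_i$. The *price* of the cell is the increase of $c(s)$ divided by this amount. At level 0 all prices lie in $[-\tau,\tau]$. Along a comb, prices increase in steps between $8(T-2)$ and $8T-4$, and the tilt shifts them all by a uniform variable with range $8T$.

Let $q_i=10(i+1)\tau\le\frac12$. The tuner is *sound* if it is admissible and, for each level $i\ge1$ and each sign, at least two free copies have a cell with price in $\pm[q_i-\tau,q_i]$. A given copy has such a cell with probability at least $\tau/(80T)$. By the choice of $J$, the tuner is sound except with probability at most $JL\delta+2/Q$.

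**Lemma 2.1.** *Let the tuner be sound and $s$ be efficient. If $z(s)\le10$, there is a state $s'$ with*

$$0<z(s')-z(s)\le2\omega,\qquad c(s')\le c(s)+\tfrac12|z(s')-z(s)|.$$

*If $z(s)\ge-10$, the same holds with $0<z(s)-z(s')\le2\omega$.*

*Proof.* By symmetry, we consider the first case. We show by induction that each level $i$ has a forward move of price at most $q_i$.

By (2), each comb is within $O(1)$ cells of its minimizer, so the levels $i\ge1$ contribute at most $\Pi Q^6$ in modulus. Since $z(s)\le10$, some variable of level 0 is at its lower end. This settles $i=0$.

Suppose that the claim holds for $i-1$ and fails for $i$. Then two combs of level $i$ have already crossed a cell with price in $[q_i-\tau,q_i]$, so the last cells they crossed have price at least $q_i-\tau$. Move both back by one cell, and make the forward move at level $i-1$. Then $z(s)$ changes by at most $4\tau\omega_i$, while the change of $c(s)$ is at most

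$$2\omega_i\big[(1+\tau)q_{i-1}-(1-\tau)(q_i-\tau)\big]\le-16\tau\omega_i .$$

This contradicts (2). The case $i=j$ is the assertion. ∎

**Lemma 2.2.** *Let $\Psi$ be a $2$-Lipschitz function, possibly random, that does not depend on the tilts of the tuner. Let $0<\gamma\le1$. The probability that the tuner is admissible and that the two best states for $c(s)+\Psi(z(s))$ differ in value by at most $\gamma\omega$ is at most $2JL\gamma$.*

*Proof.* The two states differ in some element. Consider a free copy of level $i$, and fix everything except its tilt $\theta$. The best value with this copy at the node $t$ has the form $e_t-\theta t$. If a second node is within $\gamma\omega$ of the optimum, then $\theta$ is within $\gamma\omega/(0.9\ell_i)\le\ell_i$ of a value at which the optimal node changes.

At an optimal node, the cell on the left has price at most 2 and the cell on the right has price at least $-2$. Hence there are at most three changes as $\theta$ runs through $[-\ell_i,(T+1)\ell_i]$. The probability for this copy is thus at most $6\gamma\omega/(0.9T\ell_i^2)\le\gamma$.

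A variable of level 0 has one change and gives at most $12\gamma\omega/\tau$. Since $\omega\le Q^{-8}$, level 0 gives at most $\gamma$ in total. ∎

The next lemma says that a tuner connected to a polygon or a comb makes no use of its elastic variables.

**Lemma 2.3.** *Let a tuner of resolution $\omega=\Gamma^2/Q$ be sound. Let $G$ be an $\ell$-polygon or an $\ell$-comb with $\ell\le\Gamma/Q$, and let $p_G$ minimize $G$. If $|z-\Gamma p_G|\le10$, then*

$$\min_p\{\Lambda(z-\Gamma p)+G(p)\}=\min_s\Big\{c(s)+G\Big(\frac{z-z(s)}\Gamma\Big)\Big\}.$$

*Proof.* Take an optimal pair $(p,s)$ on the left, using (1). It suffices to show that $t=z-\Gamma p-z(s)$ is zero.

Suppose that $t>0$; the other case is symmetric. Optimality in $p$ gives $G'(p+)\ge k_+\Gamma$. The slopes of $G$ to the left of $p_G$ are at most $2\ell$, so $p\ge p_G$ and $z(s)\le10$. Let $s'$ be given by Lemma 2.1, and put $d=z(s')-z(s)\le2\omega$. On $[p-d/\Gamma,p]$ the slopes of $G$ are at least $k_+\Gamma-O(\omega/\Gamma+\ell)\ge0.9\Gamma$. The pair $(p-d/\Gamma,s')$ has the same $t$ and is cheaper by at least $0.4d$, a contradiction. ∎

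Now we produce polygons whose cells are much shorter than the scales used in the tuners.

**Lemma 2.4.** *Let $\ell<Q^{-130}$ be a scale and $\Gamma=Q^{124}\ell$. There is a device, made of $M$ tuners of resolution $\omega=Q^3\Gamma^2$ and $O(MQ^{124})$ further variables, whose response $P$ has the following property. Except with probability $\Pi(\delta+1/Q)$, we have $P\sim_{2\Gamma}G$ for an $\ell$-polygon $G$ whose minimizers satisfy $|\Gamma p_G|\le1$.*

*Proof.* Put $B=Q^{124}$. To each tuner attach variables $y_i^\pm\ge0$, $|i|\le B$, and impose $z=\sum_i(y_i^+-y_i^-)$ on its port. Each $y_i^\pm$ has

$$\text{cost coefficient }\ \frac34+\frac{T\ell^2i^2}{2\bar w},\qquad\text{coefficient }\ \frac{i\ell}{\bar w}\ \text{ in the new port }p.$$

The constant $\bar w$ is chosen below.

*Step 1: the residuals.* Consider one tuner. Let $w^\pm$ be the total excess of its variables $y_i^\pm$ over their perturbed bounds. With small noise, $z=\xi+w^+-w^-$, where $|\xi|\le1$. Put $d(s)=z(s)-\xi$. Let $s^*$ minimize $c(s)+\frac34|d(s)|$, and let $\Delta$ be the gap to the second best state. Define $w=|d(s^*)|$ if the tuner is sound and this noise is small, and $w=0$ otherwise. The law of $w$ does not depend on $\bar w$.

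The state $s^*$ is efficient, so Lemma 2.1 gives $w\le2\omega$.

For a lower bound, let $\gamma=1/(8JL)$. By Lemma 2.2, $\Delta>\gamma\omega$ except with probability $1/4+o(1)$. Fix everything except $\beta$, which translates all $z(s)$ together. Two values of $\beta$ that have $\Delta>\gamma\omega$ and differ by less than $\gamma\omega/2$ give the same $s^*$. If both also have $|d(s^*)|<\gamma\omega/24$, they differ by less than $\gamma\omega/12$. Such values of $\beta$ therefore have measure at most $1/4$. It follows that $\Pr(w\ge\gamma\omega/24)\ge1/3$.

Set $\bar w=M\,\mathbb Ew$, so that $\omega\le\bar w\le2M\omega$. By Hoeffding's inequality and the choice of $M$, the sum of the $M$ independent residuals lies between $(1-\tau)\bar w$ and $(1+\tau)\bar w$, except with probability $1/Q$. Assume this, and assume that the noise is small and that every tuner is sound with $\Delta>\omega/Q$. By Lemma 2.2, these assumptions fail with probability at most $\Pi(\delta+1/Q)$.

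*Step 2: the residuals are rigid.* Let $\Psi$ be $2\Gamma$-Lipschitz, and consider a minimizer of the cost plus $\Psi(p)$. Apart from the coefficient $\frac34$, a change in one variable $y_i^\pm$ affects its own cost and $\Psi(p)$ at a rate of at most

$$\zeta=\sigma_0+(T/2+2)\Gamma^2/\bar w\le Q^{-2}.$$

For a tuner in state $s$, with $d=d(s)$, we have

$$\varphi(w^+-w^--d)+\tfrac34(w^++w^-)\ge\tfrac34|d|+\tfrac15\big(|w^+-d_+|+|w^--d_-|\big).$$

Since $\zeta<\frac15$, the minimizer has $w^\pm=d_\pm$. Next, $|d|\le2\omega$, for otherwise Lemma 2.1 gives a move that reduces $|d|$ and saves at least $\frac34-\zeta-\frac12>0$ per unit. Finally $s=s^*$, because switching to $s^*$ would save at least $\Delta-4\omega\zeta>0$.

*Step 3: the polygon.* Thus each tuner leaves a simplex of fixed size $w$, on which only a linear cost remains. As a function of its contribution to $p$, this cost is convex and has $2B$ linear pieces of length $\ell w/\bar w$. Their slopes are $T\ell(i+\frac12)$, up to an error $2\sigma_0\bar w/\ell\le\eta\ell$.

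The infimal convolution of the $M$ functions arranges all pieces by slope. It therefore consists of $2B$ cells of an $\ell$-polygon $G$. The extreme slopes exceed $2\Gamma$ in modulus, so continuing the pattern to the whole line gives $P\sim_{2\Gamma}G$. The noise in the bounds displaces $\Gamma p$ by at most $2M(2B+1)\sigma_0\Gamma^2/\bar w\le\frac12$. Hence $|\Gamma p_G|\le\frac12+2\Gamma^2\le1$. ∎

## 3. A superpolynomial lower bound for the modulus.

Let $k=\lfloor c_1\log Q/\log\log Q\rfloor$, where $c_1>0$ is a small absolute constant.

**Proposition 3.1.** *For every scale $\ell\ge Q^{-k}$ there is a device $\mathcal D(\ell)$ with at most $Q^{125}$ variables that has the properties in Assumption 2.1.*

*Proof.* For $\ell\ge Q^{-130}$, take variables $y_i\in[-\ell/2,\ell/2]$, $|i|\le R$, and a variable $u=\sum_iy_i$. The cost is $\sum_iiT\ell\,y_i-u^2/2$, and the port is $u$. With small noise, the response consists of $2R+1$ cells of an $\ell$-comb whose extreme slopes exceed $R\ell$ in modulus. So the device is free, and $|u|\le3Q^5$.

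For $\ell<Q^{-130}$, put

$$\ell'=Q^{120}\ell,\qquad\Gamma=Q^4\ell',\qquad\Theta=Q\ell'.$$

The device $\mathcal D(\ell)$ consists of:

- ten copies of $\mathcal D(\ell')$, the sum of whose ports is the new port $u$;
- the device of Lemma 2.4, with port $p$;
- a tuner of resolution $\Gamma^2/Q$, whose port is required to equal $\Gamma(u-p)$;
- the additional cost $-\theta u$, with $\theta$ uniform on $[-\Theta,\Theta]$.

All devices $\mathcal D(\cdot)$ used here have scale at least $\ell'$. The recursion thus has depth at most $k$, and $|u|\le10^k\cdot3Q^5\le Q^6$.

Assume that the noise is small, the ten copies are regular, the tuner is sound, and the conclusion of Lemma 2.4 holds. This fails with probability at most $\Pi(\delta+1/Q)$. Let $S$ be the infimal convolution of the ten models, and put

$$D(u)=\min_p\{\Lambda(\Gamma(u-p))+G(p)\},\qquad W_0=S+D.$$

The function $D$ is $2\Gamma$-Lipschitz and $R\ell'=Q\Gamma$. So the response satisfies $W\sim_\Gamma W_0-\theta u$. If all ten copies are locked, the new device is locked. Suppose from now on that at least one is free.

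*Step 1: the state of the tuner does not depend on $\theta$.* Define $\hat S$ like $S$, with each comb replaced by its interpolant. Then $\hat S$ is convex, and (F2) gives

$$0\le S-\hat S\le2\ell'^2.\tag{3}$$

Let $u_S$ minimize $S$, so $|u_S|\le Q^6$. By (F1), $S-\min S$ is bounded above and below by positive multiples of $(u-u_S)^2$, up to an error $O(\ell'^2)$. For $|\theta'|\le2\Theta$, let $u(\theta')$ be the largest minimizer of $W_0-\theta'u$. It is nondecreasing in $\theta'$. All these points lie in the interior of an interval $U$ of length $O(\Gamma)$ about $u_S$. Put

$$W_s(u)=S(u)+c(s)+G\big(u-z(s)/\Gamma\big).$$

Then $W_s\ge W_0$ everywhere. Since $\Gamma\le Q^{-6}$, Lemma 2.3 gives $W_0=\min_sW_s$ on $U$.

Apply Lemma 2.2 with $\gamma=1/Q$ to

$$\Psi(z)=\min_{u,p}\{S(u)+G(p)+\varphi(\Gamma(u-p)-z)\}.$$

We have $c(s)+\Psi(z(s))\le\min W_s$, and the minimum of the left-hand side over $s$ is $\min W_0$. Hence, except with probability $\Pi/Q$, there is a state $s^*$ with

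$$W_s\ge\min W_0+\Gamma^2/Q^2\quad\forall s\ne s^*.\tag{4}$$

Assume this too. None of our assumptions involves $\theta$. Now

$$W_0(u(\theta'))\le\min W_0+O(\Theta\Gamma)=\min W_0+O(\Gamma^2/Q^3).$$

By (4), $W_0=W_{s^*}$ at $u(\theta')$, and this point also minimizes $W_{s^*}-\theta'u$. By (3), $W_{s^*}$ is within $2\ell'^2$ of a convex function. So $W_{s^*}$ obeys the same upper bound between $u(-2\Theta)$ and $u(2\Theta)$. Consequently $W_0=W_{s^*}$ on a neighborhood of that interval.

*Step 2: the device is regular for most $\theta$.* For $u\in U$, consider an optimal decomposition $u=\sum u_r$ in the definition of $S$. Each $u_r$ lies within $O(\Gamma)$ of a minimizer of its comb, a range containing at most $Q^5$ pieces and breakpoints. At most one $u_r$ is not a breakpoint, since otherwise the objective would be strictly concave in a feasible direction. Thus $S+u^2/2$ is, on $U$, the lower envelope of at most $10Q^{50}$ affine functions defined on intervals. It is piecewise linear with at most $Q^{103}$ breakpoints.

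Put $u_\pm=u(\theta\pm2R\ell)$. For every $R\ell$-Lipschitz $\Psi$, the minimum of $W_0-\theta u+\Psi$ is attained in $[u_-,u_+]$. There are three cases.

(a) If $u_-=u_+$, the device is locked.

(b) If $u_-<u_+$ and $[u_-,u_+]$ contains no breakpoint of $S+u^2/2$, then near this interval $W_0-\theta u$ coincides with an $\ell$-comb $C$. We have $C'(u_++)\ge2R\ell$, so by (F1) the slopes of $C$ to the right of $u_+$ are at least $R\ell$. The symmetric statement holds to the left of $u_-$. Hence $W\sim_{R\ell}C$, and the device is free.

(c) Otherwise, $u_-<e\le u_+$ or $u_-\le e<u_+$ for some breakpoint $e$. By monotonicity, each $e$ accounts for a set of $\theta$ of measure at most $8R\ell$. This case has probability at most $8R\ell\,Q^{103}/(2\Theta)\le1/Q$.

*Step 3: the device is often not locked.* Let $\hat u(\theta)$ minimize the convex function

$$\hat S(u)+G(u-z(s^*)/\Gamma)-\theta u.$$

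The graph of $\hat S$ consists of all cells of the free combs, arranged by slope. Call $\theta$ *central* if $\hat u(\theta)$ lies in the middle half of one of these cells.

Suppose that $\hat u$ crosses $\nu$ whole cells as $\theta$ runs through $[-\Theta,\Theta]$. The slopes of $\hat S$ and of $G$ each increase by at most $(1+o(1))(\nu+3)T\ell'$. Hence $\nu\ge(1-o(1))\Theta/(T\ell')$. Crossing the middle half of a cell takes a $\theta$-interval of length $(\frac12-o(1))T\ell'$. So $\theta$ is central with probability at least $\frac14-o(1)$.

Let $\theta$ be central, and write $u=u(\theta)$. At distance $\ell'/10$ from $\hat u(\theta)$, the convex function above exceeds its minimum by at least $(\frac12-o(1))T(\ell'/10)^2>2\ell'^2$. By (3), $|u-\hat u(\theta)|\le\ell'/10$. So $u$ lies in the same cell, at distance at least $\ell'/8$ from both ends.

We claim that in an optimal decomposition $u=\sum u_r$, some $u_r$ is not a node. Let $F$ be the slope of the cell. Its left end is $\sum v_r$, where $v_r$ is a node minimizing $\hat C_r(v)-Fv$, or the single point of a locked model. If all $u_r$ were nodes, (3) would give

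$$\sum_r\big[\hat C_r(u_r)-\hat C_r(v_r)-F(u_r-v_r)\big]\le2\ell'^2.$$

Every term is nonnegative. By (F1), a node two or more cells away from $v_r$ would contribute at least $(T-2)(1-\tau)\ell'^2$. Hence $u-\sum v_r$ would be within $10\tau\ell'$ of an integer multiple of $\ell'$. This contradicts the position of $u$ and proves the claim.

Varying the component that is not a node gives, for small $t$,

$$S(u+t)+S(u-t)-2S(u)\le2\eta\ell'|t|=2\ell|t|.$$

The corresponding second difference of $G$ is at most $(T+1)\ell|t|$. In case (a), however, the second difference of $W_{s^*}$ at $u$ is at least $4R\ell|t|$. So a central $\theta$ is not in case (a). Given our assumptions and at least one free copy, the device is therefore free with probability at least $1/5$.

*Step 4: closing the induction.* One round uses at most $\Pi$ earlier devices and $\Pi Q^{124}$ new variables. It changes the probability of irregularity from $\delta$ to at most $\Pi(\delta+1/Q)$. Choose $c_1$ so that the $k$th power of these factors $\Pi$ is at most $Q^{1/2}$. Then the number of variables stays below $Q^{125}$, and $\delta\le2Q^{-1/2}\le Q^{-1/3}$. Finally, the new device is free with probability at least

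$$\tfrac15\big(1-0.9^{10}\big)-o(1)>\tfrac1{10}.\qquad∎$$

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for every sufficiently large $N$, there are quadratic data of size $N$ with the following property. Put $h=N^{c\log N/\log\log N}$. With probability at least $1-1/N$, problem* (P) *is feasible,*

$$\kappa\ge h,$$

*and there is a row $i$ for which $V(t)=v(a,b+te_i)$ satisfies*

$$V(t)+V(-t)-2V(0)\le-h^2t^2\quad\text{for all sufficiently small }|t|.\tag{5}$$

*Proof.* Let $Q$ be the largest power of 2 with $Q^{600}\le N$. Use the noise levels $\sigma_1=Q^{100}/N$ and $\sigma_2=1/N$. Put $\ell=Q^{-k}$ and $\Gamma=Q^4\ell$.

A *block* consists of $\mathcal D(\ell)$, with port $u$, and a tuner of resolution $\Gamma^2/Q$ whose port is required to equal $-\Gamma u$. It is *successful* if the noise is small, the tuner is sound, and $\mathcal D(\ell)$ is free. This has probability at least $1/20$.

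In a successful block with model $C$, relax the bound on the elastic variable $y^+$ of this tuner by $t$, where $|t|\le\frac12$. By Lemma 2.3, the optimal value becomes

$$-k_+t+\min_u\{\Lambda(t-\Gamma u)+C(u)\}=-k_+t+\min_s\Big\{c(s)+C\Big(\frac{t-z(s)}\Gamma\Big)\Big\}.\tag{6}$$

This function of $t$ is 3-Lipschitz. Because $\beta$ is uniform, almost surely no point $-z(s)/\Gamma$ is a breakpoint of $C$. Using the state that is optimal at $t=0$, we see that the second difference of (6) at 0 is at most $-t^2/\Gamma^2$ for small $t$.

Take the direct sum of $Q$ independent blocks. It has at most $Q^{127}$ variables. Except with probability $(19/20)^Q+e^{-Q}\le1/N$, all noise is small and some block is successful. By averaging, we can fix the design variables so that this remains true with respect to the noise alone.

It remains to put the problem in the form (P). Give the upper bound $Q^{150}$ to every variable that has only a lower bound. With small noise and $|t|\le\frac12$, these bounds do not affect the optimal value, for the following reasons.

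- There is a feasible point with all coordinates at most 10 in modulus. Set the variables of the base devices and of the levels 0 to zero, put the simplex variables at their bounds, and solve the equations with the elastic variables.
- The variables receiving new bounds have cost coefficients between $\frac12$ and 2.
- The remaining variables contribute at least $-Q^{139}$ to the cost.

So every coordinate of a minimizer is at most $Q^{141}$.

Now restrict to the subspace defined by the equations, in an orthonormal basis, and divide the objective by $Q^{100}$. The bounds become rows of norm at most 1, and $X_1$ has diameter at most $Q^{215}$. The objective is a concave quadratic, 1-Lipschitz on $X_1$, with Hessian of norm at most 1. The projection of the cost noise onto the subspace is again isotropic Gaussian, now with standard deviation $1/N$. We have obtained quadratic data of size $N$, perturbed as in (P).

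For the row belonging to a successful block, $V$ is 1-Lipschitz on $[-\frac12,\frac12]$. It satisfies (5) with $Q^{-100}\Gamma^{-2}=Q^{2k-108}$ in place of $h^2$. Since $Q^{k-54}\ge h$ for a suitable $c$, (5) follows.

Finally, let $x_\pm$ solve the problems with right-hand sides $b\pm te_i$, for small $t>0$. Both points lie in $\Omega(t)$, and their midpoint $x_0$ is feasible for (P). Hence

$$-h^2t^2\ge f_a(x_+)+f_a(x_-)-2f_a(x_0)\ge-\tfrac14\|x_+-x_-\|^2.$$

Thus $\operatorname{diam}\Omega(t)\ge2ht$. ∎

*Remark 3.1.* By (6), $V$ is piecewise quadratic on $[-\frac12,\frac12]$, with second derivative at most $-h^2$ on every piece. Being 1-Lipschitz, it has at least $h^2/2$ pieces. So the trade-off curve between the objective and a single constraint also keeps superpolynomial complexity after the perturbation.

## 4. Upper bounds for concave and linear objectives.

In this section the data are arbitrary of size $N$, and $N$ is large. Put

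$$\rho=N^6,\qquad\mu=N^{-7},\qquad\pi(x)=\|(Ax-b)_+\|_\infty .$$

Call $a$, or $b$, *moderate* if all entries of $a$, or of $b-b^\circ$, are at most $\frac12$ in modulus. Both are moderate except with probability $N^{-3}$. In that case $f_a$ is $N$-Lipschitz on $X_1$, and the feasible set is the polytope $\{x:Ax\le b\}$.

We discard the null set of $b$ for which $n+1$ rows can be active at one point. Each vertex is then $x_I=A_I^{-1}b_I$ for a unique set $I$ of $n$ rows, its *basis*. By concavity, a feasible problem has an optimal vertex.

**Lemma 4.1.** *Except with probability $2N^{-2}$, either* (P) *is infeasible or $f_a+\rho\pi\ge\bar v$ on $X_1$.*

*Proof.* Fix a moderate $a$ and the component of $b$ orthogonal to $\mathbf 1$. Write $v(t)$ for the optimal value as a function of the coefficient $t$ of $\mathbf 1$. Where it is finite, $v$ is nonincreasing with oscillation at most $N^2$. If the inequality fails, then $v(t)-v(t+s)>\rho s$ for some $s>0$. By the weak-type maximal inequality on the line, such $t$ have measure at most $2N^2/\rho$. The density of $t$ is at most $N^{3/2}$, and the bound follows. ∎

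Call $(a,b)$ *good* if $b$ is moderate and there is an optimal vertex $x_I$ with

$$f_a(x)-\bar v+2\rho\,\pi(x)\ge\mu\|A_Ix-b_I\|_1\quad\forall x\in X_1.\tag{7}$$

**Lemma 4.2.** *Except with probability $3N^{-2}$, either* (P) *is infeasible or $(a,b)$ is good.*

*Proof.* Fix a moderate $b$ for which (P) is feasible. For each vertex $x_I$, let $E_I$ be the set of moderate $a$ for which $x_I$ minimizes $f_a+\rho\pi$ on $X_1$. Put $a_I=\mu\sum_{i\in I}A_i$, where $A_i$ is the $i$th row. For $a\in E_I+a_I$ we have

$$f_a(x)+\rho\pi(x)-f_a(x_I)\ge\mu\sum_{i\in I}(b_i-A_ix)\ge\mu\|A_Ix-b_I\|_1-2n\mu\,\pi(x).$$

So (7) holds and $x_I$ is the only solution. In particular, the sets $E_I+a_I$ are disjoint. Since $\|a_I\|\le\mu N$, the translation multiplies the Gaussian measure of $E_I$ by at least $1-N^{-3}$. Sum over $I$, integrate over $b$, and apply Lemma 4.1. ∎

**Lemma 4.3.** *Let $(a,b)$ and $(a,b')$ be good, with optimal bases $I$ and $I'$, and let $\|b-b'\|_\infty\le\epsilon$. Then every row in $I'$ has slack at most $N^{14}\epsilon$ at the solution for $b$.*

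*Proof.* Let $x,x'$ be the two solutions and $\bar v,\bar v'$ their values. Inequality (7) for $b$, evaluated at $x'$, gives $\bar v-\bar v'\le2\rho\epsilon$. Inequality (7) for $b'$, evaluated at $x$, then gives $\mu\|A_{I'}x-b'_{I'}\|_1\le4\rho\epsilon$. ∎

**Theorem 4.1.** *There is an absolute constant $C$ such that, for large $N$ and all data of size $N$, with probability at least $1-1/N$ either* (P) *is infeasible or $\kappa\le N^{C\log N}$. If $f$ is linear, the bound can be replaced by $N^C$.*

*Proof.* Fix $a$ and put $\epsilon_j=N^{-20(j+1)}$. For good $b$, let $d_j(b)$ count the rows outside the optimal basis whose slack is at most $N^{14}\epsilon_j$. We claim that for every integer $d\ge0$,

$$\Pr\{b\text{ good},\ d_j(b)\le d,\ d_{j+1}(b)>d/2\}\le2N^{-3}.\tag{8}$$

Partition $R^m$ into cubes of side $\epsilon_j$. On a cube containing a moderate point, the Gaussian density varies by a factor of at most 2. Consider a cube containing a good point with $d_j\le d$. By Lemma 4.3, the optimal bases of all good points in this cube belong to a list of at most $N^d$ bases.

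Let $b$ be uniform on the cube. Given a basis $I$ and the vector $b_I$, the slacks of the other rows at $x_I$ are independent and uniform on intervals of length $\epsilon_j$. Put $e=\lfloor d/2\rfloor+1$. The probability that $e$ of these slacks lie in $[0,N^{14}\epsilon_{j+1}]$ is at most $(N\cdot N^{-6})^e$. Since $d\le2e$, the sum over the list is at most $N^{-3}$. This proves (8).

Start with $d=N$ and apply (8) repeatedly. For $j=\lfloor\log N\rfloor+1$, a good $b$ has $d_j(b)=0$, apart from a set of probability $2jN^{-3}$.

In a cube of side $\epsilon_j$ containing such a point, all good points have the same basis $I$, by Lemma 4.3. For them $A_I^{-1}b_I\in X_1$, a set of diameter at most $N$. If some column of $A_I^{-1}$ has norm greater than $N^4/\epsilon_j$, the good points fill at most a fraction $N^{-3}$ of the cube. Hence, apart from a further probability $2N^{-3}$,

$$\text{every column of }A_I^{-1}\text{ has norm at most }N^4/\epsilon_j.\tag{9}$$

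For $x\in\Omega(\epsilon)$, (7) and (9) give $\|x-x_I\|\le(1+2\rho)N^4\epsilon/(\mu\epsilon_j)$. With Lemma 4.2, this proves the first assertion.

Let $f$ be linear. For almost every $a$, the optimal basis is unique for all nondegenerate feasible $b$. It remains optimal when the $b_i$ with $i\notin I$ increase. Translate the set of moderate $b$ with optimal basis $I$ by $\mu\sum_{i\notin I}e_i$. As in Lemma 4.2, the translates are disjoint and retain a fraction $1-N^{-3}$ of the measure. So, except with probability $2N^{-3}$, the problem is infeasible or all nonbasic slacks are at least $\mu>N^{14}\epsilon_1$. We can therefore take $j=1$ in (9). ∎

## 5. Consequences for penalty-type methods.

We turn to the two classes of methods treated in [9, section 4]. Their smoothed behavior turns out to be different.

### 5.1. Penalty methods.

Consider the problem

$$(PP(r))\qquad\min_{x\in X_1}\ f_a(x)+r\,d_K(g(x)).$$

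**Theorem 5.1.** *For large $N$ and all data of size $N$, with probability at least $1-1/N$ either* (P) *is infeasible or $(PP(r))$ has the same solutions as* (P) *for every $r>N^6$.*

*Proof.* This follows from Lemma 4.1, since $d_K(g(x))\ge\pi(x)$. ∎

### 5.2. Augmented Lagrangian methods.

With the quadratic augmenting function (see [17, Chapter 11]), the augmented dual function is

$$\psi_r(y)=\min\Big\{f_a(x)+\frac r2\|u\|^2-\langle y,u\rangle:\ x\in X_1,\ g(x)+u\in K\Big\}\le\bar v.$$

The method of multipliers with constant parameter $r$ and globally solved subproblems takes a minimizer $(x_j,u_j)$ for $y=y_j$ and sets $y_{j+1}=y_j-ru_j$.

**Theorem 5.2.** *Let $N$ be large.*

(i) *For the data and the number $h$ of Theorem 3.1, the following holds with probability at least $1-1/N$. For every $0<r<h^2$ we have $\sup_y\psi_r(y)<\bar v$, and the sequence $\{y_j\}$ fails to converge, whatever the starting point.*

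(ii) *There is an absolute constant $C$ such that, for all quadratic data of size $N$, with probability at least $1-1/N$ either* (P) *is infeasible or $\max_y\psi_r(y)=\bar v$ for every $r\ge N^{C\log N}$.*

*Proof.* (i) We have $\psi_r(y)=\min_u\{v(a,b-u)+\frac r2\|u\|^2-\langle y,u\rangle\}$. Fix a small $t>0$ and average over $u=\pm te_i$. By (5),

$$\psi_r(y)\le\bar v-\tfrac12(h^2-r)t^2\quad\forall y.$$

If $\{y_j\}$ converged, then $u_j\to0$, and every cluster point of $\{x_j\}$ would be feasible. Hence $\liminf\psi_r(y_j)\ge\bar v$, a contradiction.

(ii) Work on the event of the proof of Theorem 4.1, with $a$ moderate. Let $y\ge0$ be the multiplier at $x_I$, supported on $I$. By (9), $\|y\|\le N^{O(\log N)}$. For $x\in X_1$ with $g(x)+u\in K$, Taylor's formula gives

$$f_a(x)-\bar v\ge\langle y,u\rangle-\tfrac12\|x-x_I\|^2.$$

If $f_a(x)-\bar v<\langle y,u\rangle$, then $x\in\Omega((1+\|y\|)\|u\|)$, so $\|x-x_I\|\le\kappa(1+\|y\|)\|u\|$. In all cases, $f_a(x)+\frac r2\|u\|^2-\langle y,u\rangle\ge\bar v$ once $r\ge\kappa^2(1+\|y\|)^2$. ∎

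*Remark 5.1.* Part (i) concerns exactness and convergence of the multipliers. It does not obstruct approximate solution, since Lemma 4.1 gives $\psi_r(0)\ge\bar v-N^{12}/(2r)$ with high probability when (P) is feasible.
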